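\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\real{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Loss{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Greedy Algorithm That Beats Every Small Semidefinite Regularizer in Multiple Sparse Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Greedy methods have been observed to need fewer samples than convex regularization when the target combines two kinds of structure. This paper proves that the advantage can be polynomial, and that it holds against {\em every} regularizer expressible as a linear, second-order cone or semidefinite program of moderate size. For about $s\log s$ regression tasks that are positive multiples of one $s$-sparse vector, a greedy algorithm recovers all tasks exactly from two samples per task. Every regularizer of size $\exp(s^{o(1)})$ needs $s^{1/2-o(1)}$ samples per task, even for constant accuracy.

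The lower bound is unconditional and applies to general models. It shows that no such regularizer improves polynomially on the better of the $\ell_1$ and nuclear norms for simultaneously sparse and low-rank matrices, or on square flattening for tensors of even order. The main tool is a Gaussian comparison inequality for projections of spectrahedra.
\end{abstract}

\section{Introduction}
We study {\bf multiple sparse linear regression}. There are $r$ tasks, each with $n$ samples, and
\begin{equation}\label{eq:model}
y^{(j)}=X^{(j)}\beta^{*(j)}+z^{(j)},\qquad j=1,\ldots,r.
\end{equation}
The unknown vectors $\beta^{*(j)}$ are the columns of $\beta^*\in\real^{p\times r}$. The designs $X^{(j)}\in\real^{n\times p}$ have independent $\mathcal N(0,1)$ entries and are independent of $\beta^*$. The case $r=1$ is ordinary compressed sensing, where $\beta^*$ may be a vectorized matrix or tensor.

The standard way to use prior knowledge about $\beta^*$ is to encode it in a {\bf convex regularizer}. Jalali and Sanghavi \cite{JS} proposed a greedy alternative for targets that {\em combine} two structures. In their experiments it needed fewer samples than each of the three convex programs they tried. Such a comparison leaves a basic question open. Is the advantage real, or would it disappear if someone designed a better tractable regularizer? To answer it one needs a lower bound against regularizers that have not been invented yet. The bound must also hold for a problem that is computationally easy, so it cannot come from the hardness of the estimation problem itself.

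{\bf Our Contribution:} We prove such a bound for all regularizers whose sublevel sets have small semidefinite descriptions. No symmetry, bound on the coefficients or complexity assumption is needed. Theorem~\ref{thm:main} separates all these regularizers from a greedy algorithm, on targets that are both row-sparse and of rank one. Theorem~\ref{thm:general} gives a lower bound for an arbitrary model, in terms of one moment of the inner product of two independent signals. Up to logarithmic factors, it determines the best sample complexity of polynomial-size regularizers for sparse rank-one matrices and for rank-one tensors of even order. Both theorems rest on the comparison inequality in Theorem~\ref{thm:compare}. We do not address the constant-factor threshold conjectured in \cite{JS} for their particular algorithm.

\subsection{Related Work}

{\bf Convex optimization approaches:} Group norms \cite{NW} and the dirty model \cite{JRSR} exploit shared supports, and atomic norms \cite{CRPW} give a general recipe. The search for a best regularizer is formalized in \cite{TGV}. The work closest to ours is that of Oymak et al.\ \cite{OJFEH}. They showed that combining the norms for several structures is order-wise no better than using the best one alone, and concluded that a new relaxation would be needed; see also \cite{KSJ}. Mu et al.\ \cite{MHWG} proved a similar result for tensors and improved the rate by square flattening. These lower bounds concern combinations of given norms. Norms with near-optimal sample complexity for sparse rank-one matrices do exist \cite{ROV,MRD}, but no efficient way to compute them is known. Our results show that no small semidefinite program can take their place.

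{\bf Greedy methods:} We use Zhang's analysis of orthogonal matching pursuit (OMP) under restricted isometry \cite{Zhang}, in the form given in \cite{FR}. Eliminating unknown gains through homogeneous linear equations is an idea from blind calibration \cite{BN,GCD}. Our normalization follows the treatment of phase-only measurements in \cite{JF}. The algorithm is thus assembled from known parts, and the new content is the lower bound. For sparse rank-one matrices whose factors have a dominant entry, a nonconvex iteration with near-optimal sample complexity is given in \cite{LWB}.

{\bf Lower bounds for relaxations:} Lee, Raghavendra and Steurer \cite{LRS} proved lower bounds on the size of arbitrary semidefinite relaxations for worst-case objectives. For random objectives, the bounds we know of concern linear programs \cite{BCR} or the sum-of-squares hierarchy \cite{BHKKMP,HKPRSS,PR}. We use the pseudo-calibration construction of \cite{BHKKMP}. Its norm is controlled by moments of the overlap, as in low-degree likelihood calculations \cite{KWB}. Rerandomizing part of the input was used in \cite{HKPRSS} to turn semidefinite certificates into low-degree matrix polynomials. The difficult step in this literature is to prove that the pseudo-calibrated matrix is positive semidefinite. Lemma~\ref{lem:positive} does so, up to a negligible error, for an arbitrary lift.

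\section{Our Algorithm}
Suppose that the tasks agree up to unknown positive gains:
\begin{equation}\label{eq:gain}
\beta^*=uv^T,\qquad u\in\real^p\setminus\{0\}\ \text{is $s$-sparse},\qquad v_j>0\ \text{for all $j$}.
\end{equation}
Without noise, $X^{(j)}u$ is parallel to $y^{(j)}$. Each task therefore gives $n-1$ homogeneous equations for $u$, whatever its gain. The algorithm stacks these equations, adds one more to fix the scale, and selects features greedily on the pooled system. Below, $\mu$ is the expected length of a standard Gaussian vector in $\real^n$, and $e_1$ is the first coordinate vector.

\begin{algorithm}[ht]
\caption{Greedy selection with unknown gains}\label{alg}
\begin{algorithmic}
\STATE {\bf Input:} $(y^{(j)},X^{(j)})_{j\le r}$ and the sparsity $s$
\STATE Choose $O_j\in\real^{(n-1)\times n}$ with orthonormal rows orthogonal to $y^{(j)}$
\STATE Let $\Phi$ have first row $\frac1{r\mu}\sum_j y^{(j)T}X^{(j)}/\|y^{(j)}\|_2$, followed by the $r$ blocks $O_jX^{(j)}/\sqrt{r(n-1)}$
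\STATE {\bf Initialize:} $\Omega=\emptyset$, $x=0$
\FOR{$12s$ steps}
\STATE Add to $\Omega$ an index $i$ that maximizes $|(\Phi^T(e_1-\Phi x))_i|$
\STATE Let $x$ minimize $\|e_1-\Phi x\|_2$ among vectors supported on $\Omega$
\ENDFOR
\STATE {\bf Output:} $\widehat\beta^{(j)}=x\,\|y^{(j)}\|_2/\|X^{(j)}x\|_2$ for each $j$
\end{algorithmic}
\end{algorithm}

\section{Performance Guarantees}
We first define the competitors. Throughout, $c,C,C_0,C_1$ are positive universal constants, and $c,C$ may change from line to line. Matrices carry the trace inner product and the Frobenius norm. The letter $G$ denotes a standard Gaussian vector or matrix.

{\bf Size of a regularizer:} A set has {\em size} at most $S$ if it is an affine image of the set of $S\times S$ positive semidefinite matrices in some affine subspace. A function $f:\real^{p\times r}\to\real\cup\{+\infty\}$ has size at most $S$ if all its nonempty sublevel sets do. This includes linear and second-order cone formulations, with auxiliary variables and hard constraints. The $\ell_1$, group and nuclear norms have polynomial size, as do their sums, maxima and infimal convolutions.

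{\bf Regularized programs:} We consider
\begin{equation}\label{eq:program}
\min_\beta\ \Loss(\beta)+f(\beta).
\end{equation}
The regularizer $f$ has size at most $S$. It may depend on the dimensions and on the distribution of $\beta^*$, but not on the data. The loss $\Loss$ may depend on the data in any way, provided that it is minimized by every $\beta$ satisfying $X^{(j)}\beta^{(j)}=y^{(j)}$ for all $j$. This covers equality constraints, residual constraints, and least squares with a data-dependent penalty level. The noise is arbitrary subject to $\|z^{(j)}\|_2\le\sqrt n$, and may be zero. The program is {\em $\eta$-accurate} if it attains a finite minimum and every solution satisfies
\[
\max_j\|\widehat\beta^{(j)}-\beta^{*(j)}\|_2\le\eta .
\]

{\bf Overlap:} For a random unit vector $F$ with an independent copy $F'$, define
\[
\delta_D(F)=\big(\E|\ip{F}{F'}|^D\big)^{1/D}.
\]
This is nondecreasing in $D$. A {\em test vector} is a random unit vector with finite support and mean zero. A {\em flat $k$-sparse} vector is uniformly distributed among vectors with exactly $k$ nonzero entries, each equal to $\pm k^{-1/2}$. In Theorems~\ref{thm:main} and~\ref{thm:general} and their proofs,
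\[
L=2+\log(Spr),\qquad D=C_0L^2 .
\]

\begin{theorem}[Separation]\label{thm:main}
Consider the model \eqref{eq:model}, \eqref{eq:gain} with $s\le p/14$.
\begin{itemize}
\item[(a)] {\bf Greedy recovery:} Suppose that $z=0$ and $r(n-1)\ge Cs\log(ep/s)$. For each $u$ and $v$, Algorithm~\ref{alg} outputs $\beta^*$ with probability at least $1-Ce^{-cr(n-1)}$.
\item[(b)] {\bf Failure of regularization:} Let $u$ be flat $s$-sparse, and let $v$ be independent of $u$ and uniform on $\{\frac12,1\}^r$. Every program \eqref{eq:program} is $\frac18$-accurate with probability at most
\[
CL^4\left(\frac{n\sqrt r}{\min(s,\sqrt p)}\right)^{1/2}+2e^{-\sqrt r/2}.
\]
\end{itemize}
\end{theorem}

{\bf Remark 1.} For $p\ge s^2$ and polynomial $S$, the samples per task scale as $1+s/r$ for the greedy algorithm and at least as $s/\sqrt r$ for regularization, up to logarithms. With $p=s^2$ and $r=\lceil Cs\log(es)\rceil$, the algorithm succeeds with $n=2$. Every regularizer of size $\exp(s^{o(1)})$ then needs $n\ge s^{1/2-o(1)}$.

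{\bf Remark 2.} The algorithm works because the gains have the same sign. A convex set cannot retain this information. If it contains $uv^T$ and $-uv'^T$, it contains $u(v-v')^T/2$, whose gains have arbitrary signs. The proof of (b) tests the regularizer against matrices of this second kind.

{\bf Remark 3.} Some restriction like independence of $f$ from the data is unavoidable, since otherwise $f$ could encode the output of any algorithm. Basis pursuit applied to the data-dependent matrix $\Phi$, for example, is not of the form \eqref{eq:program}.

\begin{theorem}[General Models]\label{thm:general}
Let $r=1$. Let $\beta^*$ and a test vector $F$ be jointly distributed, with $\|\beta^*\|_2\le1$ and $\ip{\beta^*}{F}\ge\gamma$ almost surely. For $0\le\eta<\gamma$, every program \eqref{eq:program} is $\eta$-accurate with probability at most
\[
\frac{CL^{5/2}\sqrt{n\,\delta_D(F)}}{\gamma-\eta}.
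\]
\end{theorem}

When $\beta^*=F$ we can take $\gamma=1$. In that case, with $n\ll1/(L^5\delta_D(F))$, no program improves by a constant factor on the error of the zero estimator.

\begin{corollary}\label{cor}
Let $r=1$, and let $u,u'\in\real^d$ be independent flat $k$-sparse vectors. Suppose that a program \eqref{eq:program} is $\eta$-accurate with probability at least $\frac12$.
\begin{itemize}
\item[(C1)] If $\beta^*=uu'^T$ and $\eta=\frac12$, then $n\ge c\min(k^2,d)/L^9$.
\item[(C2)] If $\beta^*$ is the tensor product of $q$ independent uniform elements of $\{\pm d^{-1/2}\}^d$ and $\eta=\frac12$, then $n\ge d^{q/2}/(CL)^{q+5}$.
\item[(C3)] If $\beta^*=(\sqrt{1-\gamma},\sqrt\gamma\,u)\otimes(\sqrt{1-\gamma},\sqrt\gamma\,u')$ with $0<\gamma<1$ and $\eta=\gamma/2$, then $n\ge c\gamma^2\min(k^2,d)/L^9$.
\end{itemize}
\end{corollary}

The $\ell_1$ and nuclear norms recover the matrices in (C1) from $O(k^2\log d)$ and $O(d)$ samples, respectively \cite{CRPW}. For even $q$, square flattening recovers the tensors in (C2) from $O(d^{q/2})$ samples \cite{MHWG}. Both bounds are therefore tight up to logarithms for polynomial $S$ and fixed $q$. For small constant $\gamma$, the signals in (C3) are of the kind treated in \cite{LWB}.

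The source of these bounds is the following inequality. Write $h_Q(g)=\sup_{b\in Q}\ip{g}{b}$.

\begin{theorem}[Comparison]\label{thm:compare}
Let $Q\subset\real^N$ be nonempty, bounded and of size at most $S$. Let $m=\lceil4\log(3S+3)\rceil$. Then every test vector $F$ satisfies
\[
\E\,h_Q(F)\le50\sqrt{\delta_{4m^2}(F)}\;\E\,h_Q(G).
\]
\end{theorem}

{\bf Remark 4.} If $Q$ contains the support of $F$, the left side is at least one. For fixed $q$, every relaxation of size $\exp(d^{o(1)})$ of the unit rank-one tensors of order $q$ thus has expected value at least $d^{q/4-o(1)}$ on a Gaussian objective. The true optimum is $O(\sqrt d)$. Bounds with this exponent were proved for the sum-of-squares hierarchy in \cite{HKPRSS,PR}.

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
For Theorem~\ref{thm:main}(a) we use the following result \cite[Theorem 6.25]{FR}. If $\Phi$ has restricted isometry constant less than $1/6$ at order $13s$, then $12s$ steps of OMP recover every $s$-sparse $x$ from $\Phi x$. By Lemma~\ref{lem:rip}, with the stated probability $\Phi$ has this property and maps a positive multiple of $u$ to $e_1$. The algorithm finds that multiple, and its last line returns $\beta^*$.

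The two lower bounds are trivial for $n>p$, because $\delta_D(F)\ge\delta_2(F)=\|\E FF^T\|_F\ge p^{-1/2}$ in $\real^p$. So assume $n\le p$. Let $\mathcal B$ be the set of $p\times r$ matrices whose columns have length at most $2$. For a nonempty convex $Q\subset\mathcal B$ and a probability vector $a\in\real^r$, put
\[
Q_a=\{b\diag(a):b\in Q\},\qquad W(Q)=\min_a\E\,h_{Q_a}(G),\qquad\Theta=C_1L^{5/2}\sqrt n .
\]
Call $Q$ {\em narrow} if it has size at most $S+r(p+1)$ and $W(Q)\le\Theta$. Say that $Q$ {\em covers} $\beta^*$ if some $b\in Q$ has $\max_j\|b^{(j)}-\beta^{*(j)}\|_2\le\eta$. Two lemmas, proved in the appendix, carry the argument.

\begin{lemma}\label{lem:narrow}
Suppose that $\eta\le1$ and the columns of $\beta^*$ have length at most $1$. Then
\[
\P(\text{\eqref{eq:program} is $\eta$-accurate})\le2\sup_{Q\text{ narrow}}\P(Q\text{ covers }\beta^*)+e^{-L}.
\]
\end{lemma}

\begin{lemma}\label{lem:test}
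Let $Q$ be narrow, and let $a$ attain the minimum in $W(Q)$. Then $\E\,(h_{Q_a}(F))_+\le C\Theta\sqrt{\delta_D(F)}$ for every test vector $F\in\real^{p\times r}$.
\end{lemma}

In Theorem~\ref{thm:general}, a set $Q$ that covers $\beta^*$ has $h_Q(F)\ge\gamma-\eta$. Markov's inequality and the two lemmas give the result. The term $e^{-L}\le1/p$ is absorbed in the constant.

For Theorem~\ref{thm:main}(b), write $v_j=(3+w_j)/4$ with independent signs $w_j$, and set $\kappa=\min(s,\sqrt p)$. Fix $Q$ and $a$ as in Lemma~\ref{lem:test}, and take
\[
F_1=uw^T/\sqrt r,\qquad F_2=ua^T/\|a\|_2 .
\]
Lemma~\ref{lem:overlap} gives $\delta_D(F_1)\le CL^3/(\kappa\sqrt r)$ and $\delta_D(F_2)\le CL^2/\kappa$. If $Q$ covers $\beta^*$, some $b\in Q$ has $|\ip{b^{(j)}}{u}-v_j|\le\frac18$ for all $j$. Since $v_jw_j=\frac14+\frac34w_j$ and $v_j\ge\frac12$, we then have
\[
\sqrt r\,h_{Q_a}(F_1)\ge\tfrac18+\tfrac34\ip{a}{w},\qquad h_{Q_a}(F_2)\ge\tfrac38\|a\|_2 .
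\]
By Hoeffding's inequality, $\ip{a}{w}\ge-r^{1/4}\|a\|_2$ except with probability $e^{-\sqrt r/2}$. Outside this exceptional event, covering implies
\[
\sqrt r\,(h_{Q_a}(F_1))_++2r^{1/4}(h_{Q_a}(F_2))_+\ge\tfrac18 .
\]
By Lemma~\ref{lem:test}, the left side has mean at most $C\Theta L^{3/2}r^{1/4}\kappa^{-1/2}$. Markov's inequality and Lemma~\ref{lem:narrow} finish the proof, with $e^{-L}$ absorbed as before.
\end{proof}

\appendix
\section{Auxiliary Lemmas for Theorems~\ref{thm:main} and~\ref{thm:general}}

\begin{lemma}[Pooled System]\label{lem:rip}
Under the assumptions of Theorem~\ref{thm:main}(a), the following holds with probability at least $1-Ce^{-cr(n-1)}$. The vector $\Phi u$ is a positive multiple of $e_1$, and $|\|\Phi x\|_2^2-1|\le0.13$ for all $13s$-sparse unit vectors $x$.
\end{lemma}

\begin{proof}
Rescale so that $\|u\|_2=1$. Let $M=r(n-1)$, $\Pi=I-uu^T$ and $g_j=X^{(j)}u$. Then $y^{(j)}$ is a positive multiple of $g_j$. The matrices $X^{(j)}\Pi$ are independent of the $g_j$, and their laws are invariant under rotations on the left. Hence $\Phi$ is distributed as the map
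\[
x\mapsto\Big(\alpha\ip{u}{x}+\frac{\ip{g}{\Pi x}}{\mu\sqrt r},\ \frac{H\Pi x}{\sqrt M}\Big),\qquad\alpha=\frac1{r\mu}\sum_j\|g_j\|_2 ,
\]
where $g\in\real^p$ and $H\in\real^{M\times p}$ are standard Gaussian. In particular $\Phi u=\alpha e_1$.

We have $\mu^2\ge n-1$, so $\mu\sqrt r\ge\sqrt M$. Let $\epsilon=1/40$. Gaussian concentration and the restricted isometry bound for Gaussian matrices \cite[Chapter 9]{FR} give, with the required probability,
\[
|\alpha-1|\le\epsilon,\qquad|\ip{g}{x'}|\le\epsilon\sqrt M,\qquad\big|\|Hx'\|_2^2/M-1\big|\le\epsilon
\]
for all $14s$-sparse unit vectors $x'$. If $x$ is a $13s$-sparse unit vector, then $\Pi x$ is $14s$-sparse and $\ip{u}{x}^2+\|\Pi x\|_2^2=1$. Therefore $|\|\Phi x\|_2^2-1|\le5\epsilon+4\epsilon^2\le0.13$.
\end{proof}

\begin{lemma}[Overlap Bounds]\label{lem:overlap}
Let $D\ge2$, and let $u\in\real^d$ be flat $k$-sparse. Then $\delta_D(u)\le2D/\min(k,\sqrt d)$. If $k=d$, then $\delta_D(u)\le\sqrt{D/d}$. Moreover, $\delta_D$ is multiplicative under tensor products of independent vectors.
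\end{lemma}

\begin{proof}
Let $H$ be the size of the intersection of the supports of two independent copies $u,u'$. Given the supports, $k\ip{u}{u'}$ is a sum of $H$ independent signs. Khintchine's inequality gives
\[
\delta_D(u)\le\frac{\sqrt D}{k}\,(\E H^{D/2})^{1/D},
\]
which settles the case $k=d$. In general, Hoeffding's comparison of sampling with and without replacement gives $\E e^H\le(1+(e-1)k/d)^k\le e^{2k^2/d}$. So $H-2k^2/d$ is stochastically dominated by a standard exponential variable, and $(\E H^{D/2})^{2/D}\le2k^2/d+D/2$. Thus $\delta_D(u)\le\sqrt{2D/d}+D/k$, which implies the first claim. The last claim holds because inner products of tensor products multiply.
\end{proof}

The next lemma shows that a set with large $W(Q)$ can fit the data exactly, whatever the true signal is.

\begin{lemma}[Interpolation]\label{lem:fit}
Let $n\le p$, let the columns of $\beta^*$ have length at most $1$, and let $C_1$ be large enough. Fix a convex $Q\subset\mathcal B$ with $W(Q)\ge\Theta$. With probability at least $1-e^{-L}$, some $b\in Q$ satisfies $X^{(j)}b^{(j)}=y^{(j)}$ for all $j$.
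\end{lemma}

\begin{proof}
As $b(\cdot)$ ranges over measurable maps into $Q$, the vectors $(\E\ip{G^{(j)}}{b^{(j)}(G)})_{j\le r}$ form a bounded convex set. Its support function at a probability vector $a$ is $\E h_{Q_a}(G)$. By the minimax theorem we can fix one map with
\begin{equation}\label{eq:selection}
\E\ip{G^{(j)}}{b^{(j)}(G)}\ge\Theta/2\qquad\text{for all $j$}.
\end{equation}
Let $\bar b=\E b(G)\in\mathcal B$. With probability at least $1-e^{-L}/2$, for all $j$,
\begin{equation}\label{eq:typical}
\|X^{(j)}\|_{\rm op}\le C\sqrt{pL},\qquad\|X^{(j)}\bar b^{(j)}\|_2\le C\sqrt{nL},\qquad\|y^{(j)}\|_2\le C\sqrt{nL}.
\end{equation}
For $\nu=(\nu_1,\ldots,\nu_r)$ with $\nu_j\in\real^n$, define
\[
\Psi(\nu)=\sup_{b\in Q}\sum_j\ip{\nu_j}{X^{(j)}b^{(j)}}.
\]
By the separation theorem, it suffices to show that $\Psi(\nu)>\max_j\|y^{(j)}\|_2$ whenever $\sum_j\|\nu_j\|_2=1$.

{\em Discretization.} Round each coordinate of $\nu$ toward zero to a multiple of $1/(2rp)$. The rounding errors have total length at most $1/(2\sqrt p)$, so by \eqref{eq:typical} $\Psi$ changes by at most $C\sqrt L$. It is thus enough to bound $\Psi$ at grid points with $\frac12\le\sum_j\|\nu_j\|_2\le1$.

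For such a point let $I_k=\{j:\|\nu_j\|_2>2^{-k}\}$ and $J_k=I_k\setminus I_{k-1}$. Let $\nu^k$ be $\nu$ with the blocks outside $I_k$ set to zero. Then $\nu^0=0$, and $\nu^K=\nu$ for a fixed $K\le CL$. Since $|I_k|\le2^k$, there are at most $\exp(C2^knL)$ possible values of $\nu^k$, and each determines $I_{k-1}$.

Let $\E_{k-1}$ denote expectation given the designs indexed by $I_{k-1}$. As a function of the designs indexed by $J_k$, the variable $\Psi(\nu^k)$ has squared Lipschitz constant at most $4\sum_{j\in J_k}\|\nu_j\|_2^2\le2^{3-k}$. By Gaussian concentration and a union bound, with probability at least $1-e^{-L}/2$,
\begin{equation}\label{eq:levels}
\Psi(\nu^k)\ge\E_{k-1}\Psi(\nu^k)-C\sqrt{nL}\qquad\text{for all grid points $\nu$ and all $k\le K$}.
\end{equation}

{\em The conditional mean.} Jensen's inequality gives
\begin{equation}\label{eq:jensen}
\E_{k-1}\Psi(\nu^k)\ge\Psi(\nu^{k-1}).
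\end{equation}
For a second bound, build a standard Gaussian $G$ with $G^{(j)}=X^{(j)T}\nu_j/\|\nu_j\|_2$ for $j\in J_k$, and with fresh independent columns elsewhere. It is independent of the designs indexed by $I_{k-1}$. Insert $b(G)$ in the supremum. By \eqref{eq:selection} and \eqref{eq:typical},
\begin{equation}\label{eq:gainlevel}
\begin{aligned}
\E_{k-1}\Psi(\nu^k)&\ge\frac\Theta2\sum_{j\in J_k}\|\nu_j\|_2+\sum_{j\in I_{k-1}}\ip{\nu_j}{X^{(j)}\bar b^{(j)}}\\
&\ge\frac\Theta2\sum_{j\in J_k}\|\nu_j\|_2-C\sqrt{nL}.
\end{aligned}
\end{equation}

Some level $k$ has $\sum_{j\in J_k}\|\nu_j\|_2\ge1/(2K)$. Combine \eqref{eq:levels} with \eqref{eq:gainlevel} at that level, and with \eqref{eq:jensen} at all later levels. This gives $\Psi(\nu)\ge\Theta/(4K)-CK\sqrt{nL}$. For large $C_1$, this exceeds the rounding error plus $\max_j\|y^{(j)}\|_2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:narrow}]
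Let $\pi$ be the supremum in the statement, and let $Q^t=\{f\le t\}\cap\mathcal B$. Each column constraint is a semidefinite constraint of order $p+1$, so $Q^t$ has size at most $S+r(p+1)$. Call the level $t\in\real$ {\em low} if $Q^t$ is empty or narrow, and {\em high} otherwise. Every low level lies below every high level. When the program is $\eta$-accurate, all its solutions lie in $\mathcal B$.

Fix a low $t$. If the program is accurate and some solution has $f(\widehat\beta)\le t$, then $Q^t$ covers $\beta^*$. This has probability at most $\pi$.

Fix a high $t$. Shrinking $Q^t$ toward one of its points multiplies $W$ by the shrinking factor and does not increase the size. So there is a narrow $Q\subset Q^t$ with $W(Q)=\Theta$. Except with probability $e^{-L}$, Lemma~\ref{lem:fit} gives a $b\in Q$ that minimizes $\Loss$. If some solution has $f(\widehat\beta)\ge t$, then $b$ is a solution too, and accuracy forces $Q$ to cover $\beta^*$. Hence the probability that the program is accurate and has such a solution is at most $\pi+e^{-L}$.

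Every solution has a low or a high value of $f$. Take increasing limits of the two events, over low and high levels respectively, and add the bounds.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
The set $Q_a$ is a linear image of $Q$, so it has size at most $S+r(p+1)$. For $C_0$ large enough, Theorem~\ref{thm:compare} gives $\E h_{Q_a}(F)\le50\,\Theta\sqrt{\delta_D(F)}$. Fix $b\in Q_a$, and note that $\|b\|_F\le2$. Since $h_{Q_a}(F)\ge\ip{b}{F}$, we have $(h_{Q_a}(F))_+\le h_{Q_a}(F)+|\ip{b}{F}|$. The covariance of $F$ has Frobenius norm $\delta_2(F)$, so $\E|\ip{b}{F}|\le2\sqrt{\delta_D(F)}$.
\end{proof}

\section{Lemmas on Semidefinite Lifts and Proof of Theorem~\ref{thm:compare}}
In this appendix $D=4m^2$ and $\delta=\delta_D(F)>0$. For a function $A$ from $\real^N$ to symmetric matrices, write $\|A\|_q=(\E\|A(G)\|_F^q)^{1/q}$. The Ornstein--Uhlenbeck operator is
\[
T_\tau A(g)=\E\,A(\tau g+\sqrt{1-\tau^2}\,G),\qquad0\le\tau\le1 .
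\]
It is self-adjoint, multiplies the Hermite component of degree $k$ by $\tau^k$, and preserves the pointwise condition $0\preceq A\preceq I$. Nelson's hypercontractive inequality \cite[Chapter 11]{OD} states that
\begin{equation}\label{eq:hyper}
\|T_\tau A\|_q\le\|A\|_2\qquad\text{if $q\ge2$ and $\tau^2(q-1)\le1$}.
\end{equation}
The matrix case follows from the scalar case, since $\|T_\tau A\|_F\le T_\tau\|A\|_F$ pointwise.

Let $\mathrm{He}_k$ be the monic Hermite polynomials. For a unit vector $x$, set
\[
\Lambda_{\lambda,x}(g)=\sum_{k=0}^D\frac{\lambda^k}{k!}\mathrm{He}_k(\ip{g}{x}).
\]
This is the projection onto degree at most $D$ of the density of $\mathcal N(\lambda x,I)$ with respect to $\mathcal N(0,I)$. Hence
\begin{equation}\label{eq:shift}
\E\,\Lambda_{\lambda,x}(G)P(G)=\E\,P(G+\lambda x)\qquad\text{for polynomials $P$ of degree at most $D$}.
\end{equation}
The function $\Lambda_{\lambda,x}$ need not be nonnegative. The next lemma shows that averaging positive semidefinite matrices against it nevertheless gives an almost positive semidefinite result. For a symmetric matrix $M$, let $M_-\succeq0$ denote its negative part.

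\begin{lemma}[Positivity]\label{lem:positive}
For $x$ in the support of $F$, let $\rho_x$ be an $\ell\times\ell$ positive semidefinite matrix with $\tr\rho_x\le\ell$, where $\ell\le e^m$. Define $M_\lambda(g)=\E_F[\Lambda_{\lambda,F}(g)\rho_F]$. Then
\begin{itemize}
\item[(i)] $\|M_\lambda\|_q\le\ell\exp((q-1)\lambda^2\delta/2)$ for all $\lambda$ and all $q\ge2$;
\item[(ii)] $\E\tr M_\lambda(G)_-\le6\ell^{3/2}e^{-m}$ for $\lambda=e^{-2}\delta^{-1/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Hermite polynomials of different degrees are orthogonal, and
\[
\E\,\mathrm{He}_k(\ip{G}{x})\,\mathrm{He}_k(\ip{G}{x'})=k!\,\ip{x}{x'}^k .
\]
Since $|\ip{\rho_x}{\rho_{x'}}|\le\ell^2$, and $\E|\ip{F}{F'}|^k\le\delta^k$ for $k\le D$, we get
\[
\|M_\lambda\|_2^2=\sum_{k=0}^D\frac{\lambda^{2k}}{k!}\,\E\big[\ip{F}{F'}^k\ip{\rho_F}{\rho_{F'}}\big]\le\ell^2e^{\lambda^2\delta}.
\]
Also $T_\tau M_\lambda=M_{\tau\lambda}$. So \eqref{eq:hyper} gives $\|M_\lambda\|_q\le\|M_{\lambda\sqrt{q-1}}\|_2$, which proves (i).

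For (ii), let $\phi(\lambda)=\E\tr M_\lambda(G)_-$ and $\tau=e^{-2/m}$. We claim that
\begin{equation}\label{eq:recursion}
\phi(\tau\lambda)\le\tfrac14\phi(\lambda)+3\ell^{3/2}e^{-3m/2}\qquad\text{for }0\le\lambda\le\delta^{-1/2}.
\end{equation}
Let $B(g)$ be the orthogonal projection onto the negative eigenspace of $M_{\tau\lambda}(g)$, and let $A=T_\tau B$. Then $0\preceq A\preceq I$, and by self-adjointness
\begin{equation}\label{eq:split}
-\phi(\tau\lambda)=\E\ip{M_{\tau\lambda}}{B}=\E\ip{M_\lambda}{A}=\E\ip{M_\lambda}{A^2}+\E\ip{M_\lambda}{A-A^2}.
\end{equation}
Since $0\preceq A-A^2\preceq I/4$, the last term is at least $-\phi(\lambda)/4$.

It remains to bound the term with $A^2$. Write $A=P+R$, where $P$ is the part of Hermite degree at most $2m^2$. The polynomial $P^2$ has degree at most $D$ and is positive semidefinite at every point. By \eqref{eq:shift},
\[
\E\ip{M_\lambda}{P^2}=\E\ip{\rho_F}{P(G+\lambda F)^2}\ge0,
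\]
where $F$ and $G$ are independent. Next, $R=T_\tau B'$, where $B'$ is the part of $B$ of degree above $2m^2$. Take $q=2+2/m$, so that $\tau(q-1)\le1$. Applying \eqref{eq:hyper} to $T_{\sqrt\tau}$ gives
\[
\|R\|_q\le\|T_{\sqrt\tau}B'\|_2\le\tau^{m^2}\|B\|_2\le\sqrt\ell\,e^{-2m}\le1 .
\]
We have $A^2-P^2=AR+RA-R^2$, whose Frobenius norm is at most $2\|R\|_F+\|R\|_F^2$. H\"older's inequality with exponents $m+1$ and $q/2$, together with (i), gives
\[
\big|\E\ip{M_\lambda}{A^2-P^2}\big|\le\|M_\lambda\|_{m+1}\big(2\|R\|_q+\|R\|_q^2\big)\le\ell e^{m/2}\cdot3\sqrt\ell\,e^{-2m}.
\]
Substituting in \eqref{eq:split} proves \eqref{eq:recursion}.

Apply \eqref{eq:recursion} $m$ times, starting from $\lambda=\delta^{-1/2}$. At that point $\phi(\lambda)\le\sqrt\ell\,\|M_\lambda\|_2\le\sqrt e\,\ell^{3/2}$. Since $\tau^m=e^{-2}$,
\[
\phi(e^{-2}\delta^{-1/2})\le\ell^{3/2}\big(\sqrt e\,4^{-m}+4e^{-3m/2}\big)\le6\ell^{3/2}e^{-m}.\qedhere
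\]
\end{proof}

The trace bound in Lemma~\ref{lem:positive} can always be arranged. This is why no assumption on the coefficients of the program is needed. Rescalings of this kind appear in \cite{BDP,LRS}.

\begin{lemma}[Normalized Lift]\label{lem:lift}
Let $Q$ have size at most $S$, and let $(b_x)$ be a finite family of points of $Q$. There are an integer $\ell\le S+1$, positive semidefinite $\ell\times\ell$ matrices $\rho_x$ and a probability vector $(\theta_x)$ such that
\begin{itemize}
\item[(i)] $\tr\rho_x\le\ell$ for all $x$, and $\sum_x\theta_x\rho_x=I$;
\item[(ii)] if real numbers $c_x$ satisfy $\sum_xc_x\rho_x\succ0$, then $t=\sum_xc_x>0$ and $t^{-1}\sum_xc_xb_x\in Q$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y_x\succeq0$ be a feasible matrix that maps to $b_x$, and let $Z_x=\diag(1,Y_x)$. Restrict these matrices to the sum of their ranges, and let $\ell$ be its dimension. Let $Z=\sum_x\theta_xZ_x$ maximize the determinant over their convex hull. Then $Z\succ0$. The derivative of $\log\det$ at $Z$ in the direction $Z_x-Z$ is nonpositive, so $\tr(Z^{-1}Z_x)\le\ell$. The matrices $\rho_x=Z^{-1/2}Z_xZ^{-1/2}$ satisfy (i).

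If $\sum_xc_x\rho_x\succ0$, then $\sum_xc_xZ_x\succeq\epsilon Z$ for some $\epsilon>0$, also as $(S+1)\times(S+1)$ matrices. The first diagonal block gives $t\ge\epsilon$. The second shows that the affine combination $t^{-1}\sum_xc_xY_x$ is positive semidefinite. It is therefore feasible, and it maps to $t^{-1}\sum_xc_xb_x$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compare}]
Choose any $b_x\in Q$ for each $x$ in the support of $F$. It suffices to bound $\E\ip{F}{b_F}$. Take $\ell$, $\rho_x$ and $\theta_x$ from Lemma~\ref{lem:lift}. Both $F$ and $G$ have mean zero, so we may translate $Q$ and assume that $\sum_x\theta_xb_x=0$. Then $0\in Q$ and $h_Q\ge0$.

Let $\lambda=e^{-2}\delta^{-1/2}$, and put
\[
\omega(g)=\|M_\lambda(g)_-\|_{\rm op},\qquad\sigma(g)=\E_F\Lambda_{\lambda,F}(g).
\]
For $\epsilon>0$, the coefficients $c_x=\P(F=x)\Lambda_{\lambda,x}(g)+(\omega(g)+\epsilon)\theta_x$ satisfy
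\[
\sum_xc_x\rho_x=M_\lambda(g)+(\omega(g)+\epsilon)I\succ0 .
\]
Apply Lemma~\ref{lem:lift}(ii) and let $\epsilon\to0$. For every $g$ we obtain
\[
\E_F\big[\Lambda_{\lambda,F}(g)\ip{g}{b_F}\big]\le(\sigma(g)+\omega(g))\,h_Q(g).
\]
Now set $g=G$ and take expectations. By \eqref{eq:shift} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:final}
\lambda\,\E\ip{F}{b_F}\le(\|\sigma\|_2+\|\omega\|_2)\,\|h_Q\|_2 .
\end{equation}

We bound the three norms. Lemma~\ref{lem:positive}(i), with $\ell=1$ and $\rho_x=1$, gives $\|\sigma\|_2\le1.01$. The same lemma gives $\|\omega\|_4\le2\ell$ and $\|\omega\|_1\le6\ell^{3/2}e^{-m}$. Since $e^m\ge(3\ell)^4$, H\"older's inequality yields
\[
\|\omega\|_2^3\le\|\omega\|_1\|\omega\|_4^2\le24\,\ell^{7/2}e^{-m}\le1 .
\]
Finally, let $\Delta=\sup_{b\in Q}\|b\|_2$. The Gaussian Poincar\'e inequality bounds the variance of $h_Q(G)$ by $\Delta^2$. Also $h_Q(G)\ge\ip{G}{b}_+$ for each $b\in Q$, so $\E h_Q(G)\ge\Delta/\sqrt{2\pi}$. Hence $\|h_Q\|_2\le\sqrt{1+2\pi}\,\E h_Q(G)$.

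The theorem follows from \eqref{eq:final}, because $2.01\,e^2\sqrt{1+2\pi}<50$.
\end{proof}

\section{Proof of Corollary~\ref{cor}}
By Theorem~\ref{thm:general}, accuracy with probability at least $\frac12$ requires
\[
n\ge\frac{c(\gamma-\eta)^2}{L^5\,\delta_D(F)}.
\]
For (C1) and (C2), take $F=\beta^*$ and $\gamma=1$. Lemma~\ref{lem:overlap} gives $\delta_D(F)\le4D^2/\min(k^2,d)$ in the first case and $\delta_D(F)\le(D/d)^{q/2}$ in the second. For (C3), take $F=(0,u)\otimes(0,u')$. Then $\ip{\beta^*}{F}=\gamma$, and $\delta_D(F)$ is the same as in (C1). Substituting $D=C_0L^2$ gives the three bounds.\qed

\end{document}
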